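# Nearly Tight Competitive Bounds for Randomized Dynamic Resource Placement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We address the online repositioning of indivisible resources in a geographically distributed service. The service has $k$ areas, $m$ resource types and finite total storage $s$. In every time slot it learns a semi-separable placement cost whose marginal functions are convex. It then pays for its deviation from the optimal placement cost and for every resource it adds or removes. We ask how much it loses by not knowing the future.

We show that the loss is governed by the number of areas. Against an oblivious adversary, and with no restriction on running time, a randomized algorithm is $O(k\log(2ms))$-competitive without extra storage. Conversely, every randomized algorithm has ratio at least $k^{1-o(1)}$, already for $m=s=k$ and slowly changing independent Poisson demands. The upper bound rests on a theorem about random flows: conditioning on the two states of an arc gives distributions that can be coupled to differ on one simple cycle. The lower bound builds the decoders of a locally decodable code out of demand patterns.

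## I. Introduction

An online service that rents servers in several regions must keep adjusting them as its demand shifts. Leaving the servers in place loses revenue, while moving them takes time and disrupts the service.

Rochman, Levy and Brosh [1] modeled this setting with several resource types, bounded regional storage and arbitrary stochastic demand, and solved the static problem by min-cost flow. For time-varying demand they defined two costs, **deviation** and **repositioning**. Their algorithm LONA bounds the first by recomputing the placement whenever the demand has drifted far enough. It does not compare its repositioning with the repositioning that was actually needed.

Our goal is to make that comparison, against the best schedule in hindsight. The difficulty lies in substitutions. A resource added to a full area displaces another, which may have to move to a second area and displace a third. Such a chain can visit all $k$ areas. An offline schedule also pays for its chains, so it is not clear that their length should affect the competitive ratio. We show that it does, and that little else does.

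### A. Structure of the Paper and Contributions

The problem is defined in Section III. In Section IV we represent placements as circulations and prove the **single-cycle theorem**, which lets us update a random placement one chain at a time.

In Section V we present the **Cycle Repositioning Algorithm (CRA)**. For finite storage and convex marginal functions it is $O(k\log(2ms))$-competitive in deviation plus repositioning. A variant keeps the expected deviation at most $\epsilon$ in every slot. Its repositioning is within the same factor of any schedule whose deviation never exceeds $\epsilon/4$. With $\epsilon=0$ it always holds an exactly optimal placement.

In Section VI we prove a lower bound of $k^{1-o(1)}$ for $m=s=k$. Thus the worst-case randomized ratio over systems with $m$ and $s$ polynomial in $k$ is $k^{1\pm o(1)}$. The construction also gives an unconditional $k^{1-o(1)}$ lower bound for maintaining a perfect matching in a changing $k\times k$ bipartite graph.

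All results concern an oblivious adversary, and we make no claim about the running time of CRA. Supporting claims are proved in the appendix.

## II. Related Work

The model is that of [1]. A sequel [2] studies placement under a bound on the number of repositionings. Our benchmark is instead the best offline schedule.

The problem is a metrical task system whose states are the placements. The general bound of [3] gives a ratio polynomial in $\min(s,km\log s)$. Convex function chasing [4] gives $O(km)$, but only for fractional placements. In contrast, our placements are integral, and $m$ and $s$ enter only through a logarithm.

Logarithmic or polylogarithmic ratios are known for a single pool of resources. With one area and one request per slot, keeping an optimal placement is paging, whose ratio is $\Theta(\log s)$ for $m>s$ [5]. Further results cover a divisible resource with convex costs [6], matroid bases [7], and GPU allocation under a latency objective [8]. These models do not include the interaction between area totals and type totals.

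For matchings, [9] and [10] obtain polylogarithmic competitive recourse by keeping an approximately optimal solution. For perfect matchings, [7] and [11] prove $n^{1-\epsilon}$ hardness of approximation, the latter in bipartite graphs. These hardness results constrain only efficient algorithms. Our lower bound applies to all online algorithms.

We borrow several techniques. Multiplicative weights were applied to task systems in [12], and projection onto distributions with a probability floor comes from [13]. For matchings, a coupling that flips one component of the difference of two samples appears in [14]. In a flow network this component can be the entire network, and we extract a simple cycle from it using Wilson's cycle popping [15]. Inequality (5) below is a flow analogue of the path-swapping inequalities used for the permanent [16]. The code in Section VI is the classical Euclidean geometry code, also known as a lifted parity-check code [17].

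## III. The model and the problem

### A. The system and its costs

Area $j\in\{1,\dots,k\}$ has finite integer storage $s^j\ge1$, and $s=\sum_j s^j$. A **placement** $L$ puts $L_i^j\in\mathbb Z_{\ge0}$ resources of type $i\in\{1,\dots,m\}$ in area $j$, subject to $L^j:=\sum_iL_i^j\le s^j$. Write $L_i=\sum_jL_i^j$. The placement cost in slot $t$ is **semi-separable**:

$$C_t(L)=\sum_{i,j}\gamma_i^j(L_i^j)+\sum_i\gamma_i(L_i)+\sum_j\gamma^j(L^j).$$

Each **marginal function** $\gamma$ is real-valued and may depend on $t$. We assume that it is convex, meaning that $\gamma(n)-\gamma(n-1)$ is non-decreasing.

In the **basic model** of [1], area $j$ receives a random number $D_i^j$ of type-$i$ requests, and $D_i=\sum_jD_i^j$. Up to a term independent of $L$,

$$C_t(L)=-R^{glo}\sum_iE\min(L_i,D_i)-R^{loc}\sum_{i,j}E\min(L_i^j,D_i^j),\tag{1}$$

where we take $R^{glo},R^{loc}>0$. This cost satisfies our assumptions. So does the full model of [1], when its resource cost has convex marginal functions.

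### B. The competitive repositioning problem

Let $\mathrm{dev}_t(L)=C_t(L)-\min_{L'}C_t(L')$. A **schedule** $Y$ is a sequence of placements with $Y(0)=0$. Its costs are

$$\mathrm{Dev}(Y)=\sum_{t\ge1}\mathrm{dev}_t(Y(t)),\qquad \mathrm{Rep}(Y)=\sum_{t\ge1}\|Y(t)-Y(t-1)\|_1 .$$

Its **total cost** is their sum. An online algorithm chooses its $t$-th placement after seeing $C_1,\dots,C_t$. The input is fixed independently of the algorithm's coins. The algorithm is **$\rho$-competitive** if its expected total cost is at most $\rho$ times that of any schedule, plus a constant independent of the input sequence.

*Remark 3.1:* LONA is not competitive in this sense. Take $k=s=1$ and $m=2$. Let each type receive one large batch of requests or none, with probabilities alternating between $(\frac12+\eta,\frac12)$ and $(0,\eta)$. For large enough batches the drift exceeds LONA's threshold, so it swaps the resource in every slot. A fixed placement pays only $O(\eta)$ per slot.

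## IV. Random placements and the single-cycle theorem

### A. Reduction to a circulation problem

We use a contracted form of the 8-layer graph of [1]. It has a hub, a node for each area and a node for each type. Its unit-capacity arcs come in **bundles**:

- $s^j$ arcs from the hub to area $j$;
- $s^j$ arcs from area $j$ to each type;
- $s$ arcs from each type to the hub.

There are $N=(2m+1)s\ge3$ arcs. A **circulation** is a vector $z\in\{0,1\}^N$ that conserves flow at every node. Its flows from areas to types form a placement $L(z)$. Conversely, a placement $L$ has a circulation $z(L)$ that uses the first $L^j$, $L_i^j$ and $L_i$ arcs of the respective bundles. Clearly

$$\|z(L)-z(L')\|_1\le3\|L-L'\|_1.\tag{2}$$

A **literal** is a pair $\ell=(e,b)$ of an arc and a bit. We write $\ell\in z$ if $z_e=b$. Every literal belongs to some circulation, namely to the zero circulation or to a triangle. For a function $c$ on literals, put $c(z)=\sum_{\ell\in z}c(\ell)$.

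*Claim 4.1:* From $C_t$ one can define **charges** $c_t(\ell)\ge0$ such that $c_t(z)\ge\mathrm{dev}_t(L(z))$ for every circulation $z$, and $c_t(z(L))=\mathrm{dev}_t(L)$ for every placement $L$.

### B. The single-cycle theorem

*Definition 1:* A **product distribution** is a distribution on circulations of the form $\mu(z)\propto\prod_{\ell\in z}\lambda_\ell$, with $\lambda_\ell\ge0$. It is **positive** if all $\lambda_\ell>0$.

We encode a pair $z,z'\in\{0,1\}^N$ by its sum $z+z'$ and an orientation of the set $H$ of arcs on which the two differ. An arc of $H$ points forward if $z_e=1$ and backward otherwise. Pairs of circulations with a given sum correspond exactly to the **Eulerian** orientations of $H$, those in which every node has equal in-degree and out-degree.

Below, a simple cycle may traverse arcs in either direction and may consist of two parallel arcs.

*Theorem 4.2 (The single-cycle theorem):* Let $\mu$ be a product distribution, and let $e$ be an arc with $0<\mu(z_e=1)<1$. Then $\mu(\cdot\mid z_e=1)$ and $\mu(\cdot\mid z_e=0)$ can be coupled so that the two circulations always differ on exactly one simple cycle.

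*Proof:* Fix an arc set $H\ni e$ that has an Eulerian orientation, and subdivide $e$ by a new node $r$. A **stacking** is an Eulerian orientation together with an ordering of the outgoing edges at each node, viewed as a stack. Every Eulerian orientation has the same number of stackings, namely $\prod_x(\deg(x)/2)!$.

A directed cycle is **poppable** if it avoids $r$ and consists of edges at the tops of their stacks. Popping it deletes these edges. Two distinct poppable cycles are node-disjoint, so each remains poppable after the other is popped. By induction on the number of edges, all maximal sequences of pops therefore end in the same state.

In this final state the remaining edges are still Eulerian, and they include both edges at $r$. A walk from $r$ along top edges thus never gets stuck. Its first repeated node is $r$, since otherwise it would contain a poppable cycle. So it traces a simple cycle $C$ through $r$.

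Define a map $\Phi$ on stackings by reversing $C$ in the original stacking. At each node of $C$, the new outgoing cycle edge takes the stack position of the old one.

We claim that $\Phi$ is an involution. The popped edges and their positions are unchanged, so the same pops are legal in the new stacking. After these pops, the top edges form the reverse of $C$ on the nodes of $C$ and are as before elsewhere. A cycle of top edges that meets $C$ is the reverse of $C$, which contains $r$. A cycle of top edges that avoids $C$ would have been poppable before. Hence this state is final, and a second application of $\Phi$ restores the original stacking.

Thus $\Phi$ is a bijection between the stackings in which $e$ points forward and those in which it points backward.

Now draw $z\sim\mu(\cdot\mid z_e=1)$ and $z'\sim\mu(\cdot\mid z_e=0)$ independently. The product $\mu(z)\mu(z')$ depends only on $z+z'$. Given the sum, the orientation is therefore uniform among the Eulerian orientations with $e$ forward. Order the stacks uniformly at random and apply $\Phi$. The resulting orientation is uniform among those with $e$ backward.

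The pair $(\tilde z,\tilde z')$ that it encodes consequently has the law of $(z',z)$. So $\tilde z\sim\mu(\cdot\mid z_e=0)$, and $\tilde z$ differs from $z$ exactly on $C$. ■

Let $W(\mu,\mu')$ be the minimum of $E\|L(z)-L(z')\|_1$ over couplings of $\mu$ and $\mu'$. It satisfies the triangle inequality.

*Corollary 4.3:* Let $\mu$ be a product distribution. Let $c$ map literals to $[0,\infty]$, with $Z=E_\mu e^{-c(z)}>0$. If $\mu'\propto\mu e^{-c}$, then $W(\mu,\mu')\le2k\ln(1/Z)$.

### C. Sensitivity of product distributions

Put $\delta=1/(3N^2)$. A positive product distribution is **spread** if every literal has probability at least $\delta$. The next two lemmas say that spreading a distribution changes it very little, and that a spread distribution gives comparable probabilities to nearby circulations.

*Lemma 4.4:* For every positive product distribution $\mu$ there is a spread distribution $\mu^+$ with $\mu^+(z)\ge(1-2N\delta)\mu(z)$ for all $z$.

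*Lemma 4.5:* If $\nu$ is spread, then all circulations $y,y'$ satisfy

$$|\ln\nu(y)-\ln\nu(y')|\le\ln(N^2/\delta)\,\|y-y'\|_1 .$$

## V. Solving the online problem

### A. The Cycle Repositioning Algorithm (CRA)

CRA maintains a spread **base** $\nu$ and an **account** $a(\ell)\in[0,\infty]$ for each literal. Initially $a=0$, and $\nu$ is obtained by applying Lemma 4.4 to the uniform distribution. The **current distribution** and the **current loss** are

$$\mu\propto\nu e^{-a},\qquad \Lambda=-\ln E_\nu e^{-a(z)} .$$

In slot $t$, CRA **feeds** the charges $c_t$ for a duration $\tau_t$ on an internal clock. This means that each $a(\ell)$ grows at rate $c_t(\ell)$, so $\Lambda$ grows at rate $E_\mu c_t(z)$.

Whenever $\Lambda$ reaches $1$, CRA performs a **refresh** and then continues feeding. With $\kappa=1+\ln(1/\delta)$, a refresh has three steps:

1. Truncate the accounts to $\bar a(\ell)=\min(a(\ell),\kappa)$.
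2. Form $\bar\mu\propto\nu e^{-\bar a}$, and take $\bar\mu^+$ as the new base.
3. Reset $a$ to zero.

CRA selects one moment of the slot and lets $\mu_t$ be the current distribution at that moment. The durations and moments are specified in the proof of Theorem 5.2, and depend only on the input seen so far. It draws $z_1\sim\mu_1$. For $t>1$ it draws $z_t$, given $z_{t-1}$, from a coupling that attains $W(\mu_{t-1},\mu_t)$. Its placement is $L(z_t)$.

### B. The competitive ratio of CRA

Let $\Lambda_{tot}$ be the number of refreshes plus the current loss. Equivalently, it is the integral of $E_\mu c_t(z)$ over all the feeding.

*Lemma 5.1:* For any durations and any schedule $Y$, at every moment of the run,

$$E\,\mathrm{Rep}(\mathrm{CRA})\le s+(2k+1)\Lambda_{tot},$$

$$\Lambda_{tot}\le2\sum_t\tau_t\,\mathrm{dev}_t(Y(t))+O(\log N)\,\mathrm{Rep}(Y)+2N+1.\tag{3}$$

Here $\tau_t$ counts the feeding done so far.

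*Proof:* Consider a refresh from base $\nu$ to base $\nu'$, and let $\mu$ be the current distribution just before it. If $z$ contains a truncated literal, then $e^{-\bar a(z)}\le e^{-\kappa}$. Otherwise $\bar a(z)=a(z)$. Hence

$$E_\nu e^{-\bar a(z)}\le e^{-1}+e^{-\kappa}=(1+\delta)/e .$$

Since $(1-2N\delta)/(1+\delta)\ge1-1/N$, Lemma 4.4 gives

$$\nu'(z)\ge(1-1/N)\,e^{1-\bar a(z)}\nu(z)\ge(1-1/N)\,\mu(z).\tag{4}$$

Two placements are at distance at most $2s\le N$, so $W(\mu,\nu')\le1$. Between refreshes, Corollary 4.3 bounds the movement of $\mu$ by $2k$ times the increase in $\Lambda$. The first placement costs at most $s$. The first assertion follows from the triangle inequality.

For the second, let $Q$ be any number of completed refreshes. Let $\nu_q$ be the base after refresh $q$, and let $\bar a_q$ be the truncated account used in that refresh. Follow the circulation $z(Y(t))$. Let $y^q$ be its value at refresh $q$, with $y^0=z(Y(1))$. Between refreshes $q-1$ and $q$, let $M_q$ be its total movement and let $S_q$ be the integral of its charge.

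A literal of $y^{q-1}$ either is held throughout this interval or lies on an arc that changes. Therefore $\bar a_q(y^{q-1})\le S_q+\kappa M_q$. As $(1-1/N)e\ge e^{1/2}$, inequality (4) and Lemma 4.5 yield

$$\ln\nu_q(y^q)\ge\ln\nu_{q-1}(y^{q-1})+\tfrac12-S_q-\big(\kappa+\ln(N^2/\delta)\big)M_q .$$

Sum over $q$, using $\nu_Q(y^Q)\le1$ and $\nu_0(y^0)\ge(1-1/N)2^{-N}\ge e^{-N}$. This gives

$$Q\le2\sum_qS_q+O(\log N)\sum_qM_q+2N .$$

By Claim 4.1, $\sum_qS_q\le\sum_t\tau_t\,\mathrm{dev}_t(Y(t))$. By (2), $\sum_qM_q\le3\,\mathrm{Rep}(Y)$. In particular, finitely many slots cause only finitely many refreshes. Taking $Q$ to be their number, we have $\Lambda_{tot}\le Q+1$, and (3) follows. ■

*Theorem 5.2:* Assume finite storage and convex marginal functions.

1. CRA can be run so that, for every schedule $Y$, its expected total cost is at most
$$8\,\mathrm{Dev}(Y)+O(k\log(2ms))\,\mathrm{Rep}(Y)+O(kms).$$
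2. Given $\epsilon\ge0$, CRA can be run so that its expected deviation is at most $\epsilon$ in every slot, and
$$E\,\mathrm{Rep}(\mathrm{CRA})\le O(k\log(2ms))\,\mathrm{Rep}(Y)+O(kms)$$
for every schedule $Y$ with $\mathrm{dev}_t(Y(t))\le\epsilon/4$ for all $t$.

*Proof:* 1) Take $\tau_t=1/k$. Select a moment at which $E_\mu c_t(z)$ is at most its average over the slot. By Claim 4.1, $E\,\mathrm{Dev}(\mathrm{CRA})\le k\Lambda_{tot}$. The expected total cost is thus at most $s+4k\Lambda_{tot}$, and (3) applies.

2) Suppose first that $\epsilon>0$. Feed until $E_\mu c_t(z)\le\epsilon$, and select that moment. The loss grows at rate above $\epsilon$ during feeding, so $\epsilon\sum_t\tau_t\le\Lambda_{tot}$. The first term on the right of (3) is then at most $\Lambda_{tot}/2$, whence

$$\Lambda_{tot}\le O(\log N)\,\mathrm{Rep}(Y)+4N+2 .$$

This gives the repositioning bound. It also shows that the feeding stops, because a schedule with zero deviation always exists.

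If $\epsilon=0$, let $\tau_t\to\infty$ in each slot. Every $S_q$ is zero, so only finitely many refreshes occur. After the last one, $\Lambda$ stays below $1$. Hence $\mu$ converges to a product distribution, with $a(\ell)=\infty$ whenever $c_t(\ell)>0$. Take this limit as $\mu_t$, and refresh afterwards if $\Lambda=1$. Then $c_t(z_t)=0$ with probability one. The proof of Lemma 5.1 allows infinite accounts, and (3) holds with its first term equal to zero. ■

## VI. The lower bound

We work in the basic model (1), with $m=k$ and every $s^j=1$. Put $\Delta=\min(R^{loc},R^{glo})/100$.

*Theorem 6.1:* For all large $k$ there is

$$\rho\ge k\cdot2^{-O((\log k\,\log\log k)^{2/3})}$$

with the following property. For every randomized online algorithm there are demand sequences, each admitting a schedule $Y$ with $\mathrm{Dev}(Y)=0$, on which the algorithm's expected total cost is arbitrarily large and at least $\rho\,\mathrm{Rep}(Y)$. If the algorithm always keeps its expected deviation per slot at most $\Delta/8$, the same holds for its repositioning cost alone.

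The demands $D_i^j$ are independent Poisson variables. Successive slots differ in at most one rate, by an arbitrarily small amount.

The idea is that the offline schedule stores a codeword of many future bits. Each bit is then read out so redundantly that changing it requires repositioning $k^{1-o(1)}$ resources. Passing from one bit to the next costs the offline schedule only $k^{o(1)}$ on average.

### A. From graphs to demands

Consider bipartite graphs between types and areas that have a perfect matching and in which every type has degree at most $3$. The demand of such a graph $G$ has rate $1/24$ on its edges and rate $0$ elsewhere. To **present** $G$ is to hold this demand for $\lceil k/\Delta\rceil$ slots.

To pass from $G$ to $G'$, we first raise the rates on $G'\setminus G$ and then lower those on $G\setminus G'$, one small step at a time.

*Claim 6.2:* While $G$ is presented, its perfect matchings have deviation $0$, and all other placements have deviation at least $\Delta$. While passing to $G'$, the perfect matchings of $G$ are optimal during the raising, and those of $G'$ are optimal during the lowering.

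### B. The code

Let $d\ge2$, $q=2^d$ and $X=\mathbb F_q^d$. A **codeword** is a function $X\to\mathbb F_2$ whose sum over every line is zero.

*Claim 6.3:* The codewords form a space of dimension $K\ge(q/d)^d$.

Fix a set $I\subseteq X$ of $K$ points on which codewords can be prescribed arbitrarily. There are $n=(q^d-1)/(q-1)\ge q^{d-1}$ lines through a point $v\in I$. Deleting $v$ from them leaves disjoint sets $X_1(v),\dots,X_n(v)$, each of which we order arbitrarily. A codeword's sum over any one of these sets is its value at $v$.

Put $F=2q^d$. Then $K\le F$ and $Kn\ge F^2/(4(2d)^d)$.

### C. Decoding by substitutions

*Definition 2:* A **cell** is a bipartite graph with one more type than areas. Two of its types are **ports**, $p_0$ and $p_1$, and only these may have edges leaving the cell. A **state** is a matching inside the cell that covers everything except one port. That port is **free**, and its index is the **value** of the state.

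A level-$0$ cell is one area adjacent to two ports. A level-$r$ cell contains $F$ cells of level $r-1$, indexed by $(x,\sigma)\in X\times\mathbb F_2$. Its **own areas** are $\alpha(x,\sigma)$, one for each subcell, and $\beta_0,\dots,\beta_n$. Its own types are $u_1,\dots,u_n$ and its two ports.

The vertices are fixed, while the edges depend on a **target** $v\in I$:

1. Port $p_0$ is joined to $\beta_0$, and port $p_1$ to $\beta_n$.
2. Type $u_j$ is joined to $\alpha(x,0)$, where $x$ is the first point of $X_j(v)$.
3. Both ports of subcell $(x,\sigma)$ are joined to $\alpha(x,\sigma)$.
4. If $x\in X_j(v)$ has successor $x'$, port $b$ of subcell $(x,\sigma)$ is also joined to $\alpha(x',\sigma\oplus b)$. If $x$ is last in $X_j(v)$, this port is joined to $\beta_{j-1+(\sigma\oplus b)}$ instead.

Given values of the subcells, define the **$j$-th output** as follows. Start with $\sigma=0$, and for each $x\in X_j(v)$ in order, add to $\sigma$ the value of subcell $(x,\sigma)$. The output is the final $\sigma$.

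*Lemma 6.4:* A state of a cell restricts to states of its subcells. Given states of the subcells extend to a state of the cell if and only if all $n$ outputs agree. The extension is then unique, and its value is the common output. For fixed targets, two states of a level-$r$ cell with different values differ in at least $n^r$ areas.

*Proof:* All areas of a subcell are matched inside it, as are all its types other than the ports. Hence the restriction is a state, and its free port is matched to an own area of the parent cell. If $x$ lies in none of the sets $X_j(v)$, that area must be $\alpha(x,\sigma)$.

Now follow $X_j(v)$. Suppose that exactly one type from the preceding step enters the two areas $\alpha(x,\cdot)$, say at $\alpha(x,\sigma)$. At the first step this type is $u_j$. Then $\alpha(x,\sigma\oplus1)$ must take the free port of its own subcell, while the free port of $(x,\sigma)$ must use its edge from rule 4. The supposition therefore holds at the next step. In the end exactly one type enters $\beta_{j-1+b_j}$, where $b_j$ is the $j$-th output.

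For $0<j<n$, area $\beta_j$ receives $b_j+(1-b_{j+1})$ types. This equals one if and only if $b_j=b_{j+1}$. If all outputs are $0$, then $p_1$ must fill $\beta_n$ and $p_0$ is free. If all are $1$, then $p_0$ must fill $\beta_0$ and $p_1$ is free. These forced choices do form a state.

Finally, two states with different values differ in every output. The outputs depend on disjoint sets of subcells, so at least $n$ subcells have different values. The last assertion follows by induction from level $0$. ■

### D. The demand sequence

*Proof of Theorem 6.1:* Let $h$ be the largest integer with $6F^h\le k$. Take a level-$h$ cell and one additional **top area** adjacent to both its ports. There are $F^{h-r}$ cells of level $r$, and each has at most $2F$ own areas. The total number of areas is at most

$$F^h+2F\sum_{r=1}^hF^{h-r}+1\le6F^h .$$

Pad with isolated edges to reach $k$ areas and $k$ types.

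For $\mathbf v=(v_1,\dots,v_h)\in I^h$, let $G_{\mathbf v}$ be the graph in which all level-$r$ cells have target $v_r$. Let $G_{\mathbf v}^b$ be its subgraph in which the top area is adjacent only to $p_b$. Every type has degree at most $3$. The perfect matchings of $G_{\mathbf v}$ correspond to the states of the level-$h$ cell, and those of $G_{\mathbf v}^b$ to the states of value $b$.

The input consists of arbitrarily many **periods**. Each period has one **round** for every $\mathbf v\in I^h$, in lexicographic order with $v_1$ changing most slowly. In round $\mathbf v$ we present $G_{\mathbf v}$ and then $G_{\mathbf v}^{b(\mathbf v)}$, where $b(\mathbf v)$ is a fresh fair bit.

*The offline cost.* For $v\in I$, let $\omega_v$ be the codeword equal to $1$ at $v$ and to $0$ on the rest of $I$. Given the bits of a period, define

$$\omega(x_1,\dots,x_h)=\sum_{\mathbf v\in I^h}b(\mathbf v)\prod_{r=1}^h\omega_{v_r}(x_r).$$

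This function is a codeword in each variable, and it equals $b$ on $I^h$.

A level-$r$ cell has an address $(x_{r+1},\sigma_{r+1},\dots,x_h,\sigma_h)$, where $(x_l,\sigma_l)$ is the subcell chosen inside its level-$l$ ancestor. In round $\mathbf v$, give this cell the value

$$\omega(v_1,\dots,v_r,x_{r+1},\dots,x_h).$$

For $r\ge1$, the values of its subcells are independent of $\sigma$ and form a codeword in $x$. All its outputs therefore equal the assigned value. By Lemma 6.4 we obtain a perfect matching of $G_{\mathbf v}^{b(\mathbf v)}$. The schedule $Y$ holds this matching for the whole round. It switches between rounds when the raising of rates ends. By Claim 6.2, $\mathrm{Dev}(Y)=0$.

Within a period, the contents of the own areas at level $r$ depend only on $v_1,\dots,v_r$. These areas are thus set at most $K^r$ times, at a total cost of at most $2K^r\cdot2F^{h-r+1}\le4F^{h+1}$. The same bound covers level $0$ and the top area. Hence $Y$ pays at most $4(h+2)F^{h+1}$ per period.

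*The online cost.* Condition on the run up to the end of the presentation of $G_{\mathbf v}$. The bit $b(\mathbf v)$ is still uniform.

If the algorithm used no perfect matching of $G_{\mathbf v}$ during this presentation, it has paid at least $k\ge n^h$ in deviation. Otherwise, with probability $1/2$, the first one it used has value different from $b(\mathbf v)$. In that event it either pays at least $k$ in deviation during the second presentation or repositions at least $n^h$ resources, by Lemma 6.4. So each round costs at least $n^h/2$ in expectation.

Suppose now that the algorithm keeps its expected deviation at most $\Delta/8$. In the last slot of each presentation, it holds a perfect matching of the presented graph except with probability at most $1/8$. With probability at least $\frac12-\frac14$ it therefore holds two perfect matchings of different values in the round. Its expected repositioning per round is at least $n^h/4$.

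*The ratio.* In both cases, some choice of the bits makes the algorithm's expected cost at least $K^hn^h/4$ times the number of periods. We may thus take

$$\rho=\frac{(Kn)^h}{16(h+2)F^{h+1}}\ge\frac{F^{h-1}}{16(h+2)\,(4(2d)^d)^h}.$$

Here $F=2^{d^2+1}$, $F^{h-1}\ge k/(6F^2)$ and $h\le(\log_2k)/d^2$. Consequently

$$\log_2(k/\rho)\le O\!\left(d^2+\frac{\log k\,\log d}{d}+\log\log k\right).$$

Choose $d=\lceil(\log k\,\log\log k)^{1/3}\rceil$. Then $h\ge1$ for large $k$, and the stated bound follows. ■

## VII. Concluding Remarks

We bounded the cost of repositioning resources without knowledge of future demand. With finite storage and convex marginal functions, the randomized competitive ratio is $O(k\log(2ms))$, and the factor $k$ is necessary up to $k^{o(1)}$. In particular, a service with a fixed number of areas can keep an exactly optimal placement with logarithmic overhead in repositioning.

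Two questions remain open. One is whether CRA has a polynomial-time implementation, for instance through the approximate samplers of [16]. The other is whether the $k^{o(1)}$ gap can be reduced to a polylogarithmic factor.

## References

[1] Y. Rochman, H. Levy, and E. Brosh, "Efficient resource placement in cloud computing and network applications," technical report; short version in *ACM SIGMETRICS Performance Evaluation Review*, 2014.

[2] Y. Rochman, H. Levy, and E. Brosh, "Dynamic placement of resources in cloud computing and network applications," *Performance Evaluation*, 2017.

[3] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee, "Metrical task systems on trees via mirror descent and unfair gluing," in *SODA*, 2019.

[4] M. Sellke, "Chasing convex bodies optimally," in *SODA*, 2020.

[5] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, and N. Young, "Competitive paging algorithms," *Journal of Algorithms*, 1991.

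[6] N. Bansal and C. Coester, "Online metric allocation and time-varying regularization," in *ESA*, 2022.

[7] A. Gupta, K. Talwar, and U. Wieder, "Changing bases: Multistage optimization for matroids and matchings," in *ICALP*, 2014.

[8] Z. Huang, Q. Lou, and T. Xiao, "Mixture-of-experts serving," arXiv:2607.17880, 2026.

[9] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," in *FOCS*, 2023.

[10] M. Feldman, G. Kehne, R. Levin, and S. Sarkar, "Dynamic contention resolution schemes," arXiv:2609.21993, 2026.

[11] E. Bampis, B. Escoffier, M. Lampis, and V. Th. Paschos, "Multistage matchings," in *SWAT*, 2018.

[12] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, 2000.

[13] M. Herbster and M. K. Warmuth, "Tracking the best linear predictor," *Journal of Machine Learning Research*, 2001.

[14] X. Chen, W. Feng, Z. Ju, T. Miao, Y. Yin, and X. Zhang, "Faster mixing of the Jerrum–Sinclair chain," arXiv:2504.02740, 2025.

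[15] D. B. Wilson, "Generating random spanning trees more quickly than the cover time," in *STOC*, 1996.

[16] M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *Journal of the ACM*, 2004.

[17] A. Guo, S. Kopparty, and M. Sudan, "New affine-invariant codes from lifting," in *ITCS*, 2013.

[18] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

## Appendix

### Proof of claims

*Proof of Claim 4.1:* Give the $n$-th arc of each bundle the weight $w(e)=\gamma(n)-\gamma(n-1)$, where $\gamma$ is that bundle's marginal function. Weights are non-decreasing within a bundle. Hence $w(z)\ge C_t(L(z))-C_t(0)$, with equality when $z=z(L)$. A minimum-weight circulation $z^*$ therefore has weight $\min C_t-C_t(0)$.

By the optimality conditions for min-cost flow [18, Chapter 9], there are node potentials $\pi$ whose reduced weights $w^\pi(u,v)=w(u,v)-\pi(u)+\pi(v)$ are non-negative where $z^*_e=0$ and non-positive where $z^*_e=1$. Potentials cancel on circulations, so

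$$w(z)-w(z^*)=\sum_{e:\,z_e\ne z_e^*}|w^\pi(e)| .$$

Charge $|w^\pi(e)|$ to the literal $(e,1-z_e^*)$ and zero to $(e,z_e^*)$. ■

*Proof of Corollary 4.3:* Apply the charges one literal at a time. The intermediate distributions are product distributions, and the normalizing factors multiply. So it suffices to treat a single literal $\ell$, of probability $p$ under $\mu$ and $p'$ under $\mu'$.

If $p\in\{0,1\}$, then $\mu'=\mu$. Otherwise $Z\ge1-p$ and $1-p'=(1-p)/Z$, so

$$0\le p-p'=\frac{(1-p)(1-Z)}{Z}\le1-Z\le\ln(1/Z).$$

Both $\mu$ and $\mu'$ are mixtures of $\mu(\cdot\mid\ell\in z)$ and $\mu(\cdot\mid\ell\notin z)$. We therefore need only move mass $p-p'$ from the first to the second, which we do by Theorem 4.2. A simple cycle has at most two arcs at each area node, so it changes the placement by at most $2k$. ■

*Proof of Lemma 4.4:* Over non-negative functions $\xi$ on the $2N$ literals, minimize

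$$\Psi(\xi)=\ln E_\mu e^{\xi(z)}-\delta\sum_\ell\xi(\ell).$$

Every literal lies in a circulation, so $\Psi(\xi)\ge(1-2N\delta)\max_\ell\xi(\ell)+\ln\min_z\mu(z)$. Hence a minimizer $\xi$ exists. Let $\mu^+\propto\mu e^{\xi}$.

The partial derivative of $\Psi$ in $\xi(\ell)$ is $\mu^+(\ell\in z)-\delta$. At the minimizer it is non-negative, and it is zero when $\xi(\ell)>0$. Thus $\mu^+$ is spread, and a union bound gives $\mu^+(\xi(z)=0)\ge1-2N\delta$. For every circulation $y$,

$$\frac{\mu^+(y)}{\mu(y)}\ge\frac1{E_\mu e^{\xi(z)}}=E_{\mu^+}e^{-\xi(z)}\ge1-2N\delta .\qquad■$$

*Proof of Lemma 4.5:* Write $\nu(z)\propto e^{-\theta\cdot z}$ with $\theta\in\mathbb R^N$. For any $z\in\{0,1\}^N$, let $\partial z$ be the vector of outflow minus inflow. Define

$$Z(f)=\sum_{z:\,\partial z=f}e^{-\theta\cdot z},\qquad g(u,v)=Z(\mathbf 1_u-\mathbf 1_v)/Z(0).$$

We first show that for nodes $u,v,w$ with $v\notin\{u,w\}$,

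$$g(u,v)\,g(v,w)\le N^2g(u,w).\tag{5}$$

Expand $Z(\mathbf 1_u-\mathbf 1_v)Z(\mathbf 1_v-\mathbf 1_w)$ and $Z(\mathbf 1_u-\mathbf 1_w)Z(0)$ as sums over pairs $(z,z')$. In both, $\partial(z+z')=\mathbf 1_u-\mathbf 1_w$. Fix the sum $z+z'$, which fixes the weight of a pair, and use the encoding of Section IV-B. The orientation has imbalance (out-degree minus in-degree) $\partial z-\partial z'$.

The first product then counts the set $\mathcal O_1$ of orientations with imbalance $\mathbf 1_u+\mathbf 1_w-2\cdot\mathbf 1_v$. The second counts the set $\mathcal O_2$ of those with imbalance $\mathbf 1_u-\mathbf 1_w$. It suffices to show that $|\mathcal O_1|\le N^2|\mathcal O_2|$.

In $O\in\mathcal O_1$, start at $w$ and repeatedly follow a uniformly random unused outgoing edge until reaching $v$. The walk cannot get stuck, since $w$ has positive imbalance and only $v$ has negative imbalance. Let $o_x$ be the out-degree of $x$. A resulting trail $T$ has probability

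$$P(O,T)=\prod_x\frac{r_x!}{o_x!},$$

where $r_x$ is the number of edges leaving $x$ that are not on $T$.

Reversing $T$ gives an orientation $O'\in\mathcal O_2$ and a trail $T'$ in it from $v$. The map $(O,T)\mapsto(O',T')$ is injective. Let $P'(O',T')$ be the probability that the same kind of walk in $O'$, started at $v$ and continued as long as possible, begins with $T'$. The numbers $r_x$ are unchanged, and only the out-degrees of $v$ and $w$ change. Hence

$$P(O,T)=\frac{o_v+1}{o_w}\,P'(O',T')\le N\,P'(O',T').$$

For fixed $O'$, the probabilities $P'$ of the trails of any one length sum to at most $1$, and there are at most $N$ lengths. So $|\mathcal O_1|=\sum_{O,T}P(O,T)\le N^2|\mathcal O_2|$, which proves (5).

Next let $e$ be an arc from $u$ to $v$. Adding $e$ to the circulations that omit it gives $g(u,v)\ge\delta e^{-\theta_e}$. Removing it from those that use it gives $g(v,u)\ge\delta e^{\theta_e}$.

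Let $\chi$ be the signed incidence vector of a simple cycle $u_0,u_1,\dots,u_l=u_0$. Apply (5) to the triples $(u_0,u_i,u_{i+1})$ for $0<i<l$, and use $g(u_0,u_0)=1$. We get

$$\delta^le^{-\theta\cdot\chi}\le\prod_{i=1}^lg(u_{i-1},u_i)\le N^{2l}.$$

Thus $-\theta\cdot\chi\le l\ln(N^2/\delta)$. The difference $y'-y$ is a sum of arc-disjoint signed simple cycles. Summing over them bounds $\ln\nu(y')-\ln\nu(y)$, and exchanging $y$ and $y'$ completes the proof. ■

*Proof of Claim 6.2:* At all times, the total rate of each type lies in $[1/24,1/4]$. The first resource of a type earns global revenue

$$R^{glo}\Pr(D_i\ge1)\ge R^{glo}(1-e^{-1/24})>0.04\,R^{glo}.$$

Every further resource earns at most $R^{glo}(1-\frac54e^{-1/4})<0.03\,R^{glo}$. There are $k$ types and at most $k$ resources. The global revenue is therefore maximized when all $L_i=1$, and is smaller by at least $0.01R^{glo}$ otherwise.

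An area earns local revenue at most $R^{loc}(1-e^{-1/24})$, with equality if its resource has rate $1/24$ there. During a presentation, an area that holds no neighbor in $G$ earns nothing locally. A perfect matching whose edges all have full rate maximizes both revenues, and both assertions follow. ■

*Proof of Claim 6.3:* The line constraints have coefficients in $\{0,1\}$, so their solution spaces over $\mathbb F_2$ and $\mathbb F_q$ have the same dimension. Over $\mathbb F_q$, every polynomial of total degree at most $q-2$ is a solution. Indeed, its restriction to a line has degree at most $q-2$, and $\sum_{x\in\mathbb F_q}x^l=0$ for $0\le l\le q-2$.

Distinct such polynomials define distinct functions. Hence, for $d\ge2$,

$$K\ge\binom{q-2+d}{d}\ge(q/d)^d .\qquad■$$
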